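# A SHORT PROOF OF KIEFER'S INEQUALITY FOR THE MULTIVARIATE EMPIRIC D.F.

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

Consider $n$ independent observations $X_1,\dots,X_n$ from an arbitrary distribution function (d.f.) $F$ on $R^m$. For $x\in R^m$ write $Q_x=\{y: y_j\le x_j,\ 1\le j\le m\}$. The proportion $S_n(x)$ of observations lying in $Q_x$ is the empiric d.f., and we are concerned with the tail of

$$D_n=\sup_x |S_n(x)-F(x)|.$$

A subscript on $P$ indicates the d.f. of the observations.

For $m=1$, Dvoretzky, Kiefer and Wolfowitz [6] bounded $P_F\{n^{1/2}D_n\ge r\}$ by $Ce^{-2r^2}$, and Massart [11] showed that $C=2$ will do. Shorter proofs of this one-dimensional result are due to Reeve [13] and Le Boudec [10]. For $m>1$, Kiefer and Wolfowitz [9] obtained a bound with a small constant in place of the 2 in the exponent, and showed that no bound $Ce^{-2r^2}$ holds for all $F$. Kiefer [8, Theorem 1-$m$] then proved that every constant below 2 is admissible, and deduced a law of the iterated logarithm.

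Our purpose is to give a short proof of Kiefer's theorem, in the following explicit form.

**THEOREM 1.** *Let $m\ge1$ and $0<\varepsilon<2$, and put $k=\lceil m e^{96/\varepsilon^2}\rceil$. For every d.f. $F$ on $R^m$, every $n\ge1$ and every $r\ge0$,*

$$P_F\{n^{1/2}D_n\ge r\}\le 6k^m e^{-(2-\varepsilon)r^2}. \tag{1.1}$$

(For $\varepsilon\ge2$ the inequality is trivial, with 1 in place of $6k^m$.)

Kiefer's proof proceeds by induction on $m$. It uses a first-passage argument in each of a number of slabs, and a separate argument near the corner where $F$ is close to 1. Alexander [2] and Talagrand [14] later proved inequalities of this kind for general classes of sets and functions. Talagrand's replace the loss of $\varepsilon$ by a power of $r$; for the limiting Gaussian process the right power was found by Adler and Brown [1].

The shortest earlier route known to us has two parts. McDiarmid's martingale inequality [12] concentrates $n^{1/2}D_n$ about its mean, and one then shows that this mean is bounded uniformly in $n$ and $F$. The second part is done by symmetrization, followed by a maximal inequality: either an entropy bound obtained by chaining, or an iterated Lévy inequality like the one in the introduction of [8]. That route gives a smaller constant than ours, of the form $\exp(C_m/\varepsilon)$. What we offer is a simpler argument, not a sharper bound.

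The proof below is a single induction on $n$, and the only estimates it needs concern one binomial variable. It uses no martingale, symmetrization, maximal inequality or bound on the mean, and discontinuous $F$ need no separate treatment. We enclose each $Q_x$ between two sets $L$ and $U$ taken from a fixed grid. The deviation at $x$ is then *exactly* a convex combination of the deviations on $L$ and $U$, plus the deviation of the empiric d.f. of the observations falling in $U\setminus L$. Those observations form a much smaller sample from another d.f., so the induction hypothesis applies to them. It does so with the exponent doubled, and this pays for the number of cells in the grid.

Several ingredients are old. The quantile grid comes from the usual proof of the Glivenko–Cantelli theorem. Conditioning on the number of observations in a region occurs in [8] and [14], and Bilyk and Steinerberger [4] apply the one-dimensional inequality to the subsample in each cell of a partition. Induction on the number of terms is a familiar way to prove maximal inequalities for partial sums [3, §12], and our induction does the work usually done by chaining with brackets [5]. We have not found the present argument in the literature.

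We need two standard bounds on binomial tails. The first is Hoeffding's [7]. Proofs are included, so that nothing below depends on a quoted result.

**LEMMA 1.** *Let $Y$ be binomial with parameters $n\ge1$ and $p\in[0,1]$. For $s\ge0$,*

$$P\{|Y-np|\ge sn^{1/2}\}\le 2e^{-2s^2}. \tag{1.2}$$

*If $0<\delta<1$ and $p\le e^{-3/\delta}$, then*

$$P\{Y\ge\delta n\}\le e^{-2n}. \tag{1.3}$$

*Proof.* The function $\psi(\lambda)=\log(1-p+pe^\lambda)-\lambda p$ has $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le1/4$, where $q=pe^\lambda/(1-p+pe^\lambda)$. Hence $Ee^{\lambda(Y-np)}=e^{n\psi(\lambda)}\le e^{n\lambda^2/8}$, and Markov's inequality with $\lambda=\pm4sn^{-1/2}$ gives (1.2).

If $Y\ge\delta n$, some set of $\lceil\delta n\rceil$ trials consists entirely of successes. There are at most $2^n$ such sets, so the probability is at most $2^np^{\delta n}\le(2e^{-3})^n\le e^{-2n}$. ∎

## 2. Proof of Theorem 1

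Let $\mu$ be the probability measure with d.f. $F$. For a Borel set $A$, let $N(A)$ be the number of observations in $A$, and put

$$Z(A)=N(A)-n\mu(A).$$

Thus $nD_n=\sup_x|Z(Q_x)|$. We begin with the grid.

**LEMMA 2.** *For every $F$ and every positive integer $k$, there is a family of at most $k^m$ pairs $(L,U)$ of Borel sets, each with $L\subset U$ and $\mu(U\setminus L)\le m/k$, such that every $x\in R^m$ satisfies $L\subset Q_x\subset U$ for some pair in the family.*

*Proof.* If $m=1$, put $q_0=-\infty$, $q_k=\infty$, and $q_i=\inf\{u:F(u)\ge i/k\}$ for $0<i<k$. When $q_{i-1}\le x<q_i$, take $L=(-\infty,q_{i-1}]$ and $U=(-\infty,q_i)$. Then $\mu(L)\ge(i-1)/k$ and $\mu(U)\le i/k$, as required.

For general $m$, do this for each marginal d.f. and take Cartesian products. A point of $U\setminus L$ has some coordinate in the corresponding one-dimensional difference, so $\mu(U\setminus L)\le m/k$. ∎

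For a Borel set $B$, let $F_B(x)=\mu(Q_x\cap B)/\mu(B)$ be the conditional d.f. given $B$. (If $\mu(B)=0$, put $F_B=F$.) Define

$$\Delta(B)=\sup_x|N(Q_x\cap B)-N(B)F_B(x)|.$$

By right continuity, this supremum and the one defining $D_n$ may be taken over rational $x$, so both are measurable.

**LEMMA 3.** *Let $L\subset U$ be Borel sets and let $B=U\setminus L$.*

(a) *If $L\subset Q_x\subset U$, then $|Z(Q_x)|\le\max\{|Z(L)|,|Z(U)|\}+\Delta(B)$.*

(b) *If $\nu\ge1$ and $P_F\{N(B)=\nu\}>0$, the conditional law of $\Delta(B)$ given $N(B)=\nu$ is the law of $\nu D_\nu$ under $P_{F_B}$.*

*Proof.* Put $\theta=F_B(x)\in[0,1]$. The set $Q_x$ is the disjoint union of $L$ and $Q_x\cap B$, and $\mu(Q_x\cap B)=\theta\mu(B)$. Since $Z(B)=Z(U)-Z(L)$, we have

$$\begin{aligned}
Z(Q_x)&=Z(L)+N(Q_x\cap B)-n\theta\mu(B)\\
&=(1-\theta)Z(L)+\theta Z(U)+[N(Q_x\cap B)-\theta N(B)],
\end{aligned}$$

which gives (a).

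Given the set of indices $i$ for which $X_i\in B$, the corresponding observations are independent with d.f. $F_B$. If there are $\nu$ of them, their empiric d.f. is $N(Q_x\cap B)/\nu$. This gives (b). ∎

*Proof of Theorem 1.* Write

$$a=2-\varepsilon,\qquad c=6k^m,\qquad \eta=\varepsilon/4,\qquad \delta=\eta^2/2.$$

Then $2(1-\eta)^2\ge a$, $0<\delta<1$, and $m/k\le e^{-3/\delta}$.

Fix $n\ge1$, and suppose that (1.1) holds for every smaller positive sample size, *for all d.f.'s on $R^m$ and all $r\ge0$*. For $n=1$ this assumes nothing. Now fix $F$ and $r$. Since $D_n\le1$ and no probability exceeds 1, we may assume that

$$r^2\le n\qquad\text{and}\qquad ce^{-ar^2}<1. \tag{2.1}$$

In particular, $r>0$.

Take the pairs given by Lemma 2. If $nD_n\ge rn^{1/2}$, then by Lemma 3(a) one of the following events occurs for one of these pairs, with $B=U\setminus L$:

$$\begin{aligned}
E_1&:\quad \max\{|Z(L)|,|Z(U)|\}\ge(1-\eta)rn^{1/2};\\
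E_2&:\quad N(B)\ge\delta n;\\
E_3&:\quad N(B)<\delta n\ \text{ and }\ \Delta(B)\ge\eta rn^{1/2}.
\end{aligned}$$

By (1.2), (1.3) and (2.1),

$$P_F\{E_1\}\le4e^{-2(1-\eta)^2r^2}\le4e^{-ar^2},\qquad P_F\{E_2\}\le e^{-2n}\le e^{-ar^2}.$$

To bound $P_F\{E_3\}$, condition on $N(B)=\nu$, where $\nu<\delta n$. If $\nu=0$, then $\Delta(B)=0$ and $E_3$ does not occur. Otherwise $1\le\nu<n$ and $\eta rn^{1/2}\ge\eta r(\nu/\delta)^{1/2}=\sqrt2\,r\nu^{1/2}$. Lemma 3(b), the induction hypothesis for $F_B$, and (2.1) now give

$$P_F\{E_3\mid N(B)=\nu\}\le P_{F_B}\{\nu^{1/2}D_\nu\ge\sqrt2\,r\}\le ce^{-2ar^2}\le e^{-ar^2}.$$

Hence $P_F\{E_3\}\le e^{-ar^2}$. Summing over the three events and the at most $k^m$ pairs, we obtain

$$P_F\{n^{1/2}D_n\ge r\}\le k^m(4+1+1)e^{-ar^2}=ce^{-ar^2}.$$

This is (1.1) for sample size $n$, and the induction is complete. ∎
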